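# A Gradient Projection Algorithm for Convex Polynomials with Doubly Logarithmic Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a variable-metric gradient projection algorithm for minimizing, over a closed convex set, a polynomial of degree $d$ that is convex on all of $R^n$. The algorithm is given a feasible point, with upper bounds on its optimality gap and on its distance to a minimizer. It reduces the gap bound by a factor $\epsilon$ using $O(nd^4\log\log(1/\epsilon))+\mathrm{poly}(n,d)$ inexact projections. This count does not depend on the coefficients, the feasible set, or the starting point, and no nondegeneracy is assumed. Each projection is accompanied by $\mathrm{poly}(n,d)$ function evaluations, arithmetic operations, and root extractions accurate to a factor of two. Under linear constraints, the projections can be replaced by linear programs, whose number is polynomial in the dimensions and in $\log\log(1/\epsilon)$. For rational data, any deterministic strongly polynomial linear programming algorithm then yields the exact sign of the optimal value in polynomially many unit-cost arithmetic operations.

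**Key words.** gradient projection, convex polynomial, degeneracy, arithmetic complexity

**AMS(MOS) subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Our subject is the problem

$$\min_x f(x)\qquad\text{s.t.}\qquad x\in X,\tag{1}$$

where $X\subset R^n$ is closed and convex, and $f$ is a polynomial of degree at most $d$ that is convex on $R^n$. The case of most interest is $X=\{x\mid A^Tx\le b\}$ with $b\in R^m$. The optimal value is denoted by $f^*$.

Known guarantees for (1) are of two kinds. The first kind is fast but local. Gradient projection methods that use second derivatives [10] converge superlinearly near a regular solution. Wright [20] showed, for general smooth $f$, that R-quadratic convergence survives when the projections are computed inexactly by an interior-point method. His theorem requires independent active constraints, strict complementarity, and a positive definite reduced Hessian. It does not bound the time at which fast convergence begins. This time can be long: Newton's method converges only linearly on $x^4$, and on $x^4+\delta x^2$ it does so for about $\log(1/\delta)$ steps. Deflation [13] restores fast convergence at a singular solution, but is again local.

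The second kind is global, but the number of steps grows at least like $\log(1/\epsilon)$. Examples include scaling for separable objectives [12], iterative refinement for $p$-norms [2], Nesterov's method for quartics [14], and the polynomial-time algorithm of Slot, Steurer, and Wiedmer [17] for convex polynomials over polyhedra. Operation counts that are free of $\epsilon$ are known for separable quadratic objectives over networks [19] and over small integer matrices [9]. They have recently been announced for all linear programs (see [21], which credits the first such algorithm to OpenAI). No such count is possible beyond degree two, because Renegar [15] and Hochbaum [11] proved lower bounds of order $\log\log(1/\epsilon)$. Renegar attained this order in one variable. As far as we know, it has not been attained in $n$ variables at a cost polynomial in $n$, even without constraints.

We obtain a guarantee that is both fast and global. From any feasible point with known bounds on its gap and on its distance to a minimizer,

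$$O(nd^4\log\log(1/\epsilon))+\mathrm{poly}(n,d)$$

inexact variable-metric projections reduce the gap bound by the factor $\epsilon$ (Theorem 5.4). For polyhedral $X$, all the work reduces to a number of linear programs and other operations that is polynomial in $m$, $n$, $d$, and $\log\log(1/\epsilon)$ (Theorem 6.1). Doubly exponential accuracy is enough to separate the algebraic numbers that arise from rational data. So, given strongly polynomial linear programming, the sign of $f^*$ and the optimal active constraints can be found exactly in polynomially many unit-cost operations (Corollary 6.3).

Two facts drive the proof. First, as one zooms in on the solution, the shape of $f$ changes regime at no more than $nd$ scales. Second, between these scales, convexity forces certain high derivatives of $f$ to be almost affine. One linear system then locates the solution in all the directions in which Newton's method is slow.

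Several ingredients are borrowed. The norms that we use come from the geometry of convex hypersurfaces of finite type [8]. Schulz [16] found the limiting weighted structure of such a surface at a point; we need a uniform version at all intermediate scales. Locating a cluster of roots through a derivative is a univariate device [15], as is our rule for adjusting the step length [1]. The division of a path into a few difficult parts and long easy parts goes back to Vavasis and Ye [18].

Section 2 states the algorithm, and section 3 shows how to project onto a polyhedron by linear programming. Convergence is proved in section 4 and the rate in section 5. Section 6 treats linear constraints. We use these conventions:

- $\|\cdot\|$ is the Euclidean norm, $\|v\|_H=(v^THv)^{1/2}$, and logarithms are to base 2.
- An *operation* is an exact arithmetic operation, a comparison, an evaluation of $f$, or a *rough root*. The last returns a power of two within a factor 2 of $a^{1/k}$, for $a>0$ and an integer $k\le d$. All derivatives that we use are found by interpolation on lines and planes in $\mathrm{poly}(n,d)$ operations.
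- $a\lesssim b$ means $a\le 2^{p}b$, where $p$ is a fixed polynomial in $n$ and $d$ (in section 3, in $m$ and $n$). We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $O^*(\eta)$ for a quantity whose norm is $\lesssim\eta$.

## 2. The Algorithm.

We describe three subroutines and then the iteration that combines them. We take $d\ge2$ to be even, and assume the following.

**(A)** We are given $x^0\in X$ and $\mu_0,R>0$ such that $f(x^0)-f^*\le\mu_0$ and some minimizer lies within distance $R$ of $x^0$.

Adding $\epsilon\mu_0\|x-x^0\|^2/(2R^2)$ to $f$ raises $f^*$ by at most $\epsilon\mu_0/2$ and preserves the bound $\mu_0$. After doing this and halving $\epsilon$, we may assume that $f$ is strongly convex. Its modulus enters none of our estimates. Let $x^*$ be the minimizer.

Define the convex functions

$$D_x(v)=f(x+v)-f(x)-\nabla f(x)^Tv,\qquad \Delta_x(v)=D_x(v)+D_x(-v).$$

For $\mu>0$, let $|\cdot|_{x,\mu}$ be the norm whose unit ball is $\{v\mid\Delta_x(v)\le\mu\}$. The first subroutine approximates this norm, using the exchange rule for barycentric spanners [5].

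**Metric$(x,\mu)$.** For $u\ne0$, define $a(u)$ by finding $s>0$ with $\mu/2\le\Delta_x(su)\le\mu$ and setting

$$a(u)=\frac{\nabla\Delta_x(su)}{2s\,u^T\nabla\Delta_x(su)}.$$

For $i=1,\dots,n$, choose $u\neq0$ orthogonal to the first $i-1$ rows of $G$, and let row $i$ be $a(u)^T$. Then, as long as the $i$th column $u$ of $G^{-1}$ has $a(u)^Tu>2$ for some $i$, replace row $i$ by $a(u)^T$. Return $G$.

A *$\gamma$-projection* for a quadratic $q$ with positive definite Hessian $H$ is a point $y\in X$ with $q(y)\le\min_Xq+\gamma$. This is an inexact projection in the norm $\|\cdot\|_H$, and $\gamma$ plays the part of the duality gap in [20]. Put $\alpha=1/(4nd^4)$.

**Descent$(x,\mu)$.** Let $G=\mathrm{Metric}(x,\mu)$, and let $x+v$ be an $(\alpha\mu/4)$-projection for

$$q(x+v)=\nabla f(x)^Tv+\tfrac{\mu}{2}\|Gv\|^2.\tag{2}$$

Put $h=\max(1,\|Gv\|_\infty)$, $\beta=\alpha/(8h)$, and $x^+=x+\beta v$. If $f(x^+)\le f(x)-\alpha^2\mu/32$, return $x^+$. Otherwise report that $x$ is *certified at level $\mu$*.

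The third subroutine tries to gain $\lambda$ binary digits at once.

**Jump$(x,\mu,\lambda)$.** Let $G=\mathrm{Metric}(x,\mu)$ and $G_0=\mathrm{Metric}(x,2^{d^3\lambda}\mu)$. For $i=1,\dots,n$, do the following.

1. Take a basis of $Z_i=\{v\mid (g^j)^Tv=0,\ j<i\}$ that is orthogonal with respect to $G_0^TG_0$. Let $u^i$ be its member with the largest ratio $\|Gu\|/\|G_0u\|$, scaled so that $\|Gu^i\|_\infty=1$.
2. Write $f(x+v+su^i)=\sum_jc_{ij}(v)s^j$. Let $k_i$ maximize $2^{\lambda k}|c_{ik}(0)|$ over $k=2,4,\dots,d$.
3. With $k=k_i$, set
$$g^i=\frac{\nabla c_{i,k-1}(0)}{k\,c_{ik}(0)},\qquad \xi_i=\frac{c_{i,k-1}(0)}{k\,c_{ik}(0)}\ \text{ if }k>2,\qquad \xi_i=0\ \text{ if }k=2.$$

Define $\hat x$ by $(g^i)^T(\hat x-x)=-\xi_i$ for $i=1,\dots,n$. Return a $4^{-\lambda}\mu$-projection for

$$q(y)=\nabla f(\hat x)^T(y-\hat x)+\tfrac12\|y-\hat x\|_H^2,\qquad H=\nabla^2f(\hat x)+\mu\sum_{i:\,k_i>2}g^i(g^i)^T.\tag{3}$$

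Since $c_{i2}(0)>0$, the denominators in step 3 are nonzero. Also $(g^i)^Tu^i=1$, so the matrix $[(g^i)^Tu^j]$ is unit triangular and $\hat x$ is well defined. The point $\hat x$ need not be feasible.

Let $\mu_t=2^{-t}\mu_0$, and let $\lambda_0=(nd)^{C}$ for a sufficiently large absolute integer constant $C$. Start with $x=x^0$, $t=0$, $\lambda=\lambda_0$, and repeat the following until $\mu_t\le\epsilon\mu_0$.

**Step 1:** Compute $\tilde x=\mathrm{Jump}(x,\mu_t,\lambda)$.

**Step 2 (success):** If $f(\tilde x)\le f(x)$ and $\mathrm{Descent}(\tilde x,\mu_{t+\lambda})$ certifies $\tilde x$, set $x\leftarrow\tilde x$, $t\leftarrow t+\lambda$, $\lambda\leftarrow2\lambda$.

**Step 3 (failure):** Otherwise, if $\lambda>\lambda_0$, halve $\lambda$. If instead $\lambda=\lambda_0$, repeat $x\leftarrow\mathrm{Descent}(x,\mu_{t+1})$ until $x$ is certified, and set $t\leftarrow t+1$.

## 3. Projection onto X.

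In this section $X=\{x\mid A^Tx\le b\}$ is nonempty. We show how to compute a $\gamma$-projection by solving a doubly logarithmic number of linear programs. This auxiliary result is used only in section 6.

Let $q(x)=\frac12\|x-p\|_H^2$, and let $x^P$ minimize $q$ over $X$. Scale $q$ so that $\gamma=1$. An $LDL^T$ factorization and rough square roots give coordinates in which $H$ is diagonal with entries in $[1,16]$. Then $\|v\|_\infty\le\|v\|_H\le4\sqrt n\|v\|_\infty$.

To a multiplier vector $y$ we attach $x=p-H^{-1}Ay$ and $\nu=b-A^Tx$. The pairs $z=(y,\nu)$ form an affine space, on which $x=x(z)$ is an affine function. Let $K$ be the nonnegative part of this space. For $z\in K$, the point $x(z)$ is feasible with duality gap $Q(z)=y^T\nu$. We therefore want $z\in K$ with $Q(z)\le1$.

Fix an optimal pair $z^P=(y^P,\nu^P)$, and put $\pi=(\nu^P,y^P)\ge0$. The vector $\pi$ has at most $m$ nonzero entries. Expanding $(y-y^P)^T(\nu-\nu^P)$ gives, on the whole affine space,

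$$Q(z)=\pi^Tz+\|x(z)-x^P\|_H^2.\tag{4}$$

Hence, for any $c\in R^n$, the computable function $Q_c(z)=Q(z)-\|x(z)-c\|_H^2$ is affine, and $Q_c(z^P)\le0$. Let $\mathrm{LP}(c,r)$ be the problem of minimizing $Q_c$ over $z\in K$ with $\|x(z)-c\|_\infty\le r$.

**LEMMA 3.1.** *If $\|c-x^P\|_\infty\le r$, then a solution of $\mathrm{LP}(c,r)$ has $Q\le16nr^2$. From $z\in K$ with $Q(z)\le r^2$, a point of $K$ with $Q\le r^2/4$ can be found with $O(n)$ linear programs.*

*Proof.* The point $z^P$ is feasible for $\mathrm{LP}(c,r)$, so a solution has $Q_c\le0$. This gives the first claim. For the second, let $z^+$ solve $\mathrm{LP}(x(z),r)$, for which $z^P$ is feasible by (4). With $\theta=1/(128n)$,

$$Q(z+\theta(z^+-z))\le(1-\theta)Q(z)+16n\theta^2r^2=(1-\theta)Q(z)+\theta r^2/8.$$

Repeat this step $O(n)$ times. ∎

In the spirit of the max central path [3], define

$$\rho_i(r)=r^{-2}\sup\{z_i\mid z\in K,\ Q(z)\le r^2\}\in[0,\infty].$$

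Contracting toward $z^P$ shows that $\rho_i(r)$ can only grow as $r$ decreases. By (4), $\pi_i\rho_i(r)\le1$ whenever $\pi_i>0$. Call $i$ *binding at $r$* if $\pi_i>0$ and $\pi_i\rho_i(r)\ge1/(4m)$. The binding set also grows as $r$ decreases.

The method proceeds in stages. A stage starts from a radius $r>1$ and a point $\bar z\in K$ with $Q(\bar z)\le r^2$. With $\bar x=x(\bar z)$, it first computes

$$\hat\rho_i=r^{-2}\sup\{z_i\mid z\in K,\ Q_{\bar x}(z)\le r^2,\ \|x(z)-\bar x\|_\infty\le2r\}.$$

This polyhedron lies between the level sets $Q\le r^2$ and $Q\le65nr^2$. Thus, with $\kappa=65n+4m$,

$$\rho_i(r)\le\hat\rho_i\le\kappa\rho_i(r).\tag{5}$$

The stage then makes one trial for each pair $(a,\lambda)$. Here $a$ is the current stage or an earlier one, with radius $r_a$ and estimates $\hat\rho^a$, and $\lambda\ge1$ is a power of two with $2^\lambda\le r$. The trial sets $r'=16^{-\lambda}r$ and

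$$F=\{i\mid\hat\rho_i\le\kappa^2\hat\rho^a_i<\infty\},$$
$$K'=\{z\in K\mid z_i\le\kappa^2\hat\rho_i^ar'^2\ \ (i\in F),\ \ \|x(z)-\bar x\|_\infty\le r\}.$$

It picks $z^0\in K'$. For $j=1,\dots,n$, it chooses $a^j\ne0$ orthogonal to $w^1,\dots,w^{j-1}$ and lets $z^j$ maximize $|(a^j)^T(x(z)-x(z^0))|$ over $K'$. If the maximum is positive, it sets $w^j=x(z^j)-x(z^0)$. Otherwise it sets $z^j=z^0$ and $w^j=a^j$.

Write $z(\theta)=z^0+\sum_j\theta_j(z^j-z^0)$. Expand a point of $x(K')-x(z^0)$ in the basis $w^j$, and apply $a^n,\dots,a^1$ in turn. The coefficients satisfy $|\theta_j|\le1+\sum_{l>j}|\theta_l|$, and $\theta_j=0$ if the $j$th maximum was zero. So each point of $x(K')$ equals $x(z(\theta))$ for some $\theta$ with $\|\theta\|_\infty\le2^n$.

The trial minimizes $Q(z(\theta))+rr'\|\theta\|^2$ over $R^n$ by solving a linear system, and sets $c=x(z(\theta))$ at the minimizer. It *succeeds* if $\mathrm{LP}(c,2^{-\lambda}r/(4n))$ returns a point with $Q\le(2^{-\lambda}r)^2$. A trial that meets an infeasible linear program is abandoned.

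The next stage has radius $2^{-\lambda}r$ for the largest successful $\lambda$. If no trial succeeds, Lemma 3.1 is used to halve $r$.

**LEMMA 3.2.** *Suppose that the binding sets at $r_a$ and $r'$ agree, and that $\rho_i(r')\le\kappa^2\hat\rho^a_i$ for all $i\in F$. Then $\|c-x^P\|_H\lesssim4^{-\lambda}r$. In particular, the trial succeeds if $\lambda\ge\lambda_1$, where $\lambda_1=\mathrm{poly}(m,n)$.*

*Proof.* The second hypothesis gives $z^P\in K'$. Let $z\in K'$; we bound $\pi^Tz$.

If $i$ is binding, then $\rho_i(r)\le1/\pi_i\le4m\rho_i(r_a)$. By (5), $i\in F$ and $\pi_iz_i\le\kappa^3r'^2$.

For the other indices, let $s$ be the largest number in $(0,1]$ with $s\pi^Tz\le r'^2/2$ and $s\|x(z)-x^P\|_H\le r'/2$. By (4), the point $z^P+s(z-z^P)$ has $Q\le r'^2$, so $sz_i\le\rho_i(r')r'^2$. The nonbinding indices therefore contribute to $\pi^Tz$ at most

$$\frac{r'^2}{4s}\le\frac{r'^2}4+\frac{\pi^Tz}2+\frac{r'}2\|x(z)-x^P\|_H.$$

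Since $\|x(z)-x^P\|_H\lesssim r$, we obtain $0\le\pi^Tz\le Brr'$ on $K'$, with $B\lesssim1$.

It follows that $|\pi^Tz(\theta)|\le Brr'(1+\|\theta\|_1)$ for all $\theta$. By (4), the function minimized in the trial is at least

$$\|x(z(\theta))-x^P\|_H^2-(B+nB^2/4)rr'.$$

Its value is $\lesssim rr'$ at a bounded $\theta$ that represents $x^P$. Hence $\|c-x^P\|_H^2\lesssim rr'=16^{-\lambda}r^2$. The last claim follows from Lemma 3.1. ∎

**THEOREM 3.3.** *Given a point $c$ and a number $\Theta\ge4$, one can either compute a $\gamma$-projection or report failure, using $\mathrm{poly}(m,n,\log\log\Theta)$ operations and linear programs with $O(m+n)$ variables and constraints. Failure does not occur if $\|c-x^P\|_H\le\Theta\sqrt\gamma$.*

*Proof.* After scaling, solve $\mathrm{LP}(c,\Theta)$. Report failure unless it gives $Q\le r_0^2$, where $r_0=4n\Theta$. Then run stages from radius $r_0$ until $r\le1$. It suffices to bound the number of stages.

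Divide $[1,r_0]$ into at most $m+1$ intervals on which the binding set is constant. Consider one of them, and let $a$ be the first stage whose radius lies in it. Divide this interval into at most $2m+1$ parts on which $\{i\mid\rho_i(r)\le\kappa^2\hat\rho_i^a\}$ is constant. By (5), this set contains $F$.

Suppose that a stage has radius $2^\Lambda$ times the lower endpoint of its part. Then Lemma 3.2 applies to $(a,\lambda)$ for every $\lambda<\Lambda/4$. If $\Lambda\ge8\lambda_1$, the stage reduces $\Lambda$ by at least $\Lambda/8$. In any case it reduces $\Lambda$ by at least 1. So each part contains $O(\lambda_1+\log\log r_0)$ stages. ∎

## 4. Global Convergence.

We return to a general closed convex set $X$, and show that the certificates issued by Descent are valid.

We use two classical bounds for a polynomial $p$ of degree at most $d$ with $|p|\le1$ on $[-1,1]$. Markov's inequality gives $|p^{(k)}|\le d^{2k}$ on $[-1,1]$. Chebyshev's inequality gives $|p(s)|\le(2|s|)^d$ for $|s|\ge1$. Writing $|v|=|v|_{x,\mu}$ and applying them along a line, we obtain

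$$0\le D_x(v)\le\Delta_x(v)\le\begin{cases}\frac12d^4\mu|v|^2,&|v|\le1,\\ (2|v|)^d\mu,&|v|\ge1.\end{cases}\tag{6}$$

Next, for $v\neq0$ write $\Delta_x(sv)/\mu=\sum_kp_ks^k$, where $k=2,4,\dots,d$, and put $M=\max_k|p_k|^{1/k}$. The sum is at most 1 at $s=1/(2M)$, and Markov's inequality gives $|p_k|\le(d^2|v|)^k$. Hence

$$M/d^2\le|v|_{x,\mu}\le2M.\tag{7}$$

**LEMMA 4.1.** *If the values of $f$ on the segment $[x,x']$ differ by at most $\mu$, then $|x'-x|_{x,\mu}\le2d^2$ and $|\cdot|_{x,\mu}\asymp|\cdot|_{x',\mu}$.*

*Proof.* Let $w=x'-x$. By Markov's inequality on $[0,1]$, the $k$th derivative of $f(x+sw)$ at $s=0$ is at most $(2d^2)^k\mu/2$ in absolute value, for $k\ge1$. Thus $\Delta_x(w/(2d^2))\le(\cosh1-1)\mu\le\mu$.

If $|v|_{x,\mu}\le1$, then (6) gives

$$\Delta_{x'}(v)=D_x(w+v)+D_x(w-v)-2D_x(w)\lesssim\mu.$$

By convexity, $|v|_{x',\mu}\lesssim1$. The roles of $x$ and $x'$ can be exchanged. ∎

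**LEMMA 4.2.** *Metric takes $\mathrm{poly}(n,d)$ operations, and its output satisfies $\|Gv\|_\infty\le|v|_{x,\mu}\le4\|Gv\|_1$ for all $v$.*

*Proof.* By (7), rough roots determine $1/|u|$ to within a factor $O(d^2)$. By Markov's inequality, every $s$ with $1-1/(2d^2)\le s|u|\le1$ is acceptable in the definition of $a(u)$. So $O(\log d)$ bisection steps find an acceptable $s$.

Put $g=\nabla\Delta_x(su)$. Convexity gives $sg^Tu\ge\mu/2$. For $|v|\le1$, it also gives $g^Tv\le sg^Tu+\mu/2\le2sg^Tu$. Hence

$$|a(u)^Tv|\le|v|\ \text{ for all }v,\qquad a(u)^Tu\ge|u|/2.$$

The first inequality proves the lower bound in the lemma.

Let the columns of $U$ be the $n$ vectors chosen initially, scaled to have norm 1. At first, $GU$ is triangular with diagonal entries at least $1/2$. Its entries never exceed 1 in absolute value, and each replacement at least doubles $|\det GU|$. So there are at most $n\log(2n)$ replacements. At termination, each column of $G^{-1}$ has norm at most 4, which proves the upper bound. ∎

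**LEMMA 4.3.** *Let $x\in X$. If $x$ is certified at level $\mu$, then $f(x)-f^*\le\mu$. If $f(x)-f^*<\alpha^2\mu/32$, then $x$ is certified at level $\mu$.*

*Proof.* The second claim holds because $x^+\in X$.

By Lemma 4.2, $|\beta v|_{x,\mu}\le1$. Then (6) gives $D_x(\beta v)\le8nd^4\mu\beta^2\|Gv\|^2\le\beta\mu\|Gv\|^2/4$, and so

$$f(x^+)-f(x)\le\beta\left[q(x+v)-\tfrac\mu4\|Gv\|^2\right].\tag{8}$$

Suppose that $f(x)-f^*>\mu$. Let $x+w$ be the point of $[x,x^*]$ at which $f$ equals $f(x)-\mu$. Then $\nabla f(x)^Tw\le-\mu$, and Lemmas 4.1 and 4.2 give $\|Gw\|^2\le1/\alpha$. Thus $q(x+\alpha w)\le-\alpha\mu/2$, and so $q(x+v)\le-\alpha\mu/4$. Since $\alpha+\|Gv\|^2\ge\alpha h$, inequality (8) gives a decrease of at least $\alpha^2\mu/32$. Hence $x$ is not certified. ∎

**THEOREM 4.4.** *At the start of every iteration, $x\in X$ and $f(x)-f^*\le\mu_t$. Each execution of Step 3 calls Descent at most $64/\alpha^2+1$ times.*

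*Proof.* The first claim follows from (A) and Lemma 4.3. In Step 3, the gap is initially at most $\mu_t$, and each call except the last reduces it by at least $\alpha^2\mu_t/64$. ∎

## 5. Rate of Convergence.

We first describe how the norms at $x^*$ vary with the level (Lemma 5.1). We then deduce that certain derivatives are almost affine (Lemma 5.2), and that Jump succeeds away from a few levels (Lemma 5.3). Write $|v|_t=|v|_{x^*,\mu_t}$ for real $t$, and put

$$c=\log(2nd^2),\qquad\tau=4cd^2.$$

**LEMMA 5.1.** *There is a set $\mathcal T$ of at most $nd$ real numbers with the following property. If $\Lambda\ge0$ and $\mathrm{dist}(t,\mathcal T)>\Lambda+3\tau$, then there is a decomposition $R^n=V_2\oplus V_4\oplus\dots\oplus V_d$ such that*

$$|v|_{t+s}\asymp\max_k2^{s/k}|v_k|_t\qquad\text{for all }v\text{ and all }|s|\le\Lambda,\tag{9}$$

*where $v_k$ is the component of $v$ in $V_k$.*

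*Proof.* For $v\ne0$, let $\psi_v(t)=\log M$, with $M$ as in (7) for $x=x^*$ and $\mu=\mu_t$. The function $\psi_v$ is convex and piecewise linear, with slopes in $\{1/2,1/4,\dots,1/d\}$. By (7) and John's theorem, there are Euclidean norms $N_t$ with

$$|\log N_t(v)-\psi_v(t)|\le c.$$

Call the integer multiples of $2\tau$ *grid points*. For a grid point $a$, choose a basis that is orthogonal for both $N_a$ and $N_{a+\tau}$. For $k=2,4,\dots,d-2$, let $F_k(a)$ be spanned by the basis vectors with

$$\frac1\tau\log\frac{N_{a+\tau}(v)}{N_a(v)}>\frac12\left(\frac1k+\frac1{k+2}\right),$$

and let $S_k(a)$ be spanned by the others. By orthogonality, this inequality holds for all nonzero $v\in F_k(a)$ and fails for all nonzero $v\in S_k(a)$.

Its left side is within $2c/\tau=1/(2d^2)$ of the mean slope of $\psi_v$ on $[a,a+\tau]$. Its right side is at least $1/d^2$ away from both $1/k$ and $1/(k+2)$. Since $\psi_v$ is convex and has no slope strictly between these two values,

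$$\begin{aligned}\psi_v'&\ge1/k&&\text{on }(a+\tau,\infty)&&\text{for }0\ne v\in F_k(a),\\ \psi_v'&\le1/(k+2)&&\text{on }(-\infty,a)&&\text{for }0\ne v\in S_k(a).\end{aligned}\tag{10}$$

For grid points $a<b$, (10) gives $F_k(a)\cap S_k(b)=\{0\}$. Hence $\dim F_k(a)\le\dim F_k(b)$. Let $\mathcal T$ consist of the grid points at which $\sum_k\dim F_k$ is larger than at the preceding grid point. Then $|\mathcal T|\le nd$.

Given $t$ as in the statement, let $a$ be the largest grid point with $a\le t-\Lambda-\tau$, and let $b$ be the smallest with $b\ge t+\Lambda+\tau$. Write $F_k=F_k(a)$ and $S_k=S_k(b)$, and set $F_0=S_d=\{0\}$ and $F_d=S_0=R^n$. No dimension changes between $a$ and $b$, so $R^n=F_k\oplus S_k$ for every $k$.

Put $V_k=F_k\cap S_{k-2}$. Since the $F_k$ increase with $k$ and the $S_k$ decrease,

$$F_k=F_{k-2}\oplus V_k,\qquad S_{k-2}=S_k\oplus V_k.$$

Thus the $V_k$ decompose $R^n$. By (10), $\psi_v$ has slope exactly $1/k$ on $(a+\tau,b)$ for nonzero $v\in V_k$.

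It remains to show that $N_{t'}(v_k)\lesssim N_{t'}(v)$ whenever $|t'-t|\le\Lambda$. Write $v=v^F+v^S$, with $v^F\in F_k$ and $v^S\in S_k$. Each component of $v$ is a difference of two vectors of the form $v^F$, so it suffices to bound $v^F$.

We may assume that $N_{t'}(v)\le N_{t'}(v^F)$, so that $N_{t'}(v^S)\le2N_{t'}(v^F)$. Since $\tau(1/k-1/(k+2))\ge8c\ge4c+2$, (10) gives $N_{t'+\tau}(v^S)\le\frac12N_{t'+\tau}(v^F)$. Therefore

$$N_{t'}(v^F)\lesssim N_{t'+\tau}(v^F)\le2N_{t'+\tau}(v)\lesssim N_{t'}(v).\qquad∎$$

For the next two lemmas, fix $t$ and $\Lambda$ as in Lemma 5.1, and scale $f$ so that $\mu_t=1$. Vectors are measured in $|\cdot|=|\cdot|_t$, and linear and multilinear forms in the induced norms. Put

$$\eta=2^{-\Lambda/d^2},\qquad D_{x^*}(v+su)=\sum_jC_j(v;u)s^j.$$

**LEMMA 5.2.** *Let $u\in V_k$ with $|u|=1$, and write $C_j(v)=C_j(v;u)$. For $|v|\lesssim1$:*

*(a) $C_j(v)=O^*(1)$ for all $j$, $C_k(v)=\frac12+O^*(\eta^d)$, and $C_j(v)=O^*(\eta^d)$ for $j>k$.*

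*(b) $C_{k-1}(v)=\ell_u(v_k)+O^*(\eta)$, where $\ell_u$ is a linear form of norm $\lesssim1$ with $\ell_u(u)=kC_k(0)$.*

*The first and second derivatives of each $O^*$ term obey the same bound as the term.*

*Proof.* Let $T_j$ be the $j$th derivative of $D_{x^*}$ at 0. On the unit ball of $|\cdot|_{t+s}$ we have $0\le D_{x^*}\le2^{-s}$. Markov's inequality and polarization give

$$|T_j[v^1,\dots,v^j]|\lesssim2^{-s}\prod_i|v^i|_{t+s}.$$

Take unit vectors $v^i\in V_{l_i}$, and put $\omega=\sum_i1/l_i$. Using (9) with $s=\pm\Lambda$, we get

$$|T_j[v^1,\dots,v^j]|\lesssim2^{-\Lambda|\omega-1|}.\tag{11}$$

Now $C_j(v)$ is the sum over $i$ of $T_{j+i}[u,\dots,u,v,\dots,v]/(j!\,i!)$, with $j$ copies of $u$. Split each $v$ into its components. If $j>k$, or if $j=k$ and $i\ge1$, then $\omega\ge1+1/d$, and the term is $O^*(\eta^d)$. Likewise, $C_j(0)=O^*(\eta^d)$ for all $j\ne k$. Since $1=\Delta_{x^*}(u)=2\sum_{j\text{ even}}C_j(0)$, part (a) follows, along with its derivative bounds.

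For (b), let $\ell_u=T_k[u,\dots,u,\cdot\,]/(k-1)!$. The constant term of $C_{k-1}$ is $O^*(\eta)$. So is its linear term in $v_l$ for $l\ne k$, because there $|\omega-1|=|1/l-1/k|\ge1/d^2$.

The nonlinear terms may have $\omega=1$, so (11) does not control them. We use convexity instead. For a unit vector $w$ and every real $s$,

$$\sum_js^j\,w^T\nabla^2C_j(v)w\ge0.$$

Take $|s|=1/\eta$. By (a), the terms with $j\ge k$ are $O^*(1)$, and those with $j\le k-2$ are $O^*(\eta^{2-k})$. Since $k-1$ is odd, we can choose the sign of $s$ to make the remaining term nonpositive. Hence $|w^T\nabla^2C_{k-1}(v)w|\lesssim\eta$. Integration from 0 completes the proof. ∎

**LEMMA 5.3.** *An iteration that starts with $\mathrm{dist}(t,\mathcal T)>2d^3\lambda$ is a success. In such an iteration, the exact minimizer of (3) over $X$ lies within $H$-distance $\lesssim\sqrt{\mu_t}$ of $\hat x$.*

*Proof.* We may take $\lambda_0\ge3\tau$. Then Lemma 5.1 applies with $\Lambda=d^3\lambda$, and $\eta=2^{-d\lambda}$. Because $\lambda\ge\lambda_0$, each quantity below of size $O^*(2^{-\lambda})$ is as small as we need.

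Let $e^0=x-x^*$. By Theorem 4.4 and Lemmas 4.1 and 4.2,

$$|e^0|\lesssim1,\qquad\|Gv\|\asymp|v|,\qquad\|G_0v\|\asymp|v|_{t-\Lambda}.$$

In particular, $|u^i|\asymp1$.

*The directions.* Let $\bar k_1\le\dots\le\bar k_n$ list the degrees $k$, each repeated $\dim V_k$ times. We prove the following by induction on $i$.

(i) $k_i=\bar k_i$, and $u^i=\bar u^i+O^*(\eta)$ for some $\bar u^i\in V_{k_i}$.

(ii) $g^i=\bar g^i+O^*(\eta)$, where $\bar g^i=O^*(1)$ vanishes on $V_l$ for all $l\ne k_i$.

(iii) If $k_i>2$, then $\xi_i=(\bar g^i)^Te^0+O^*(\eta)$.

At each step, the $O^*(1)$ bounds are obtained afresh from Lemma 5.2. The error bound is multiplied by a factor $\lesssim1$ that does not depend on $i$. The errors are therefore still $O^*(\eta)$ after $n$ steps.

We first record a consequence of (i) and (ii). Let $\mathcal K$ be a set of degrees, let $J=\{j\mid\bar k_j\in\mathcal K\}$, and suppose that (i) and (ii) hold for all $j\in J$. Then

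$$\Big|\sum_{k\in\mathcal K}w_k\Big|\lesssim\max_{j\in J}|(g^j)^Tw|+\eta|w|\qquad\text{for all }w.\tag{12}$$

To see this, note that $[(g^j)^Tu^{l}]_{j,l\in J}$ is unit triangular with entries $O^*(1)$. Its inverse is thus $O^*(1)$, and so is the inverse of the nearby matrix $[(\bar g^j)^T\bar u^{l}]$. Hence the $\bar u^j$ with $j\in J$ form a basis of $\bigoplus_{k\in\mathcal K}V_k$. The coordinates of $\sum_{k\in\mathcal K}w_k$ in this basis are $\lesssim\max_{j\in J}|(\bar g^j)^Tw|$, which gives (12).

Now assume (i)–(iii) for all indices below $i$, and let $k=\bar k_i$. The space $\bigoplus_{l\le k}V_l$ has dimension at least $i$, so it contains a nonzero vector $v\in Z_i$. By (9), $|v|_{t-\Lambda}\lesssim2^{-\Lambda/k}|v|$.

The vector $u^i$ maximizes $\|Gu\|/\|G_0u\|$ over $Z_i$ to within a factor $\sqrt n$. Thus $|u^i|_{t-\Lambda}\lesssim2^{-\Lambda/k}$. By (9) again,

$$|u^i_l|\lesssim2^{-\Lambda(1/k-1/l)}\le\eta\qquad\text{for }l>k.$$

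For the components with $l<k$, apply (12) to $w=u^i$ and $\mathcal K=\{l\mid l<k\}$. Every index in $J$ is less than $i$, so $(g^j)^Tu^i=0$ for $j\in J$. These components are therefore $O^*(\eta)$ as well. We set $\bar u^i=u^i_k$.

For $j\ge2$ we have $c_{ij}(v)=C_j(e^0+v;u^i)$. For $j=1$, the same holds up to an additive constant. Replacing $u^i$ by $\bar u^i$ changes $C_j$ and its gradient by $O^*(\eta)$. So Lemma 5.2(a), rescaled to $\bar u^i$, gives

$$|c_{ij}(0)|\lesssim1\ \ (2\le j<k),\qquad c_{ik}(0)\asymp1,\qquad|c_{ij}(0)|\lesssim\eta\ \ (j>k).$$

Since $2^{(d-2)\lambda}\eta=4^{-\lambda}$, the selection rule gives $k_i=k$. Lemma 5.2(b) now gives (ii) and (iii), and the induction is complete.

*The new center.* Let $e=\hat x-x^*$. Inequality (12), with $\mathcal K$ the set of all degrees, gives $|\hat x-x|\lesssim1$. Hence $|e|\lesssim1$. If $k_i>2$, then

$$(g^i)^Te=(g^i)^Te^0-\xi_i=O^*(\eta).$$

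Using (12) with $\mathcal K=\{4,\dots,d\}$, we conclude that

$$e=e_2+O^*(\eta).\tag{13}$$

Lemma 5.2(b) with $k=2$ shows that $\nabla^3f(x^*+v)[u,\cdot,\cdot]=O^*(\eta)$ for unit $u\in V_2$ and $|v|\lesssim1$. By (13), $\nabla^3f[e,e,\cdot]=O^*(\eta)$ on the segment $[x^*,\hat x]$. Taylor expansion of $\nabla f$ about $\hat x$ then gives, for the model (3),

$$\nabla q(x^*)=\nabla f(\hat x)-He=\nabla f(x^*)+O^*(\eta).\tag{14}$$

*The projection.* We claim that $|w|\asymp\|w\|_H$ for all $w$. The bound $\|w\|_H\lesssim|w|$ is clear. For the converse, (12) gives $|w-w_2|\lesssim\|w\|_H+\eta|w|$. If $w_2\ne0$, put $u=w_2/|w_2|$. By Lemma 5.2,

$$u^T\nabla^2f(\hat x)w=|w_2|+O^*(\eta|w|).$$

By the Cauchy–Schwarz inequality, the left side is $\lesssim\|w\|_H$. Thus $|w|\lesssim\|w\|_H+\eta|w|$, and the claim follows.

Let $y$ be a $\gamma$-projection for (3) with $0\le\gamma\le4^{-\lambda}$, and put $w=y-x^*$. From $q(y)\le q(x^*)+\gamma$ and (14),

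$$\nabla f(x^*)^Tw+\tfrac12\|w\|_H^2\le\gamma+O^*(\eta|w|).$$

Optimality of $x^*$ gives $\nabla f(x^*)^Tw\ge0$. Hence both $|w|^2$ and $\nabla f(x^*)^Tw$ are $\lesssim\gamma+\eta^2\lesssim4^{-\lambda}$. By (6),

$$f(y)-f^*=\nabla f(x^*)^Tw+D_{x^*}(w)\lesssim4^{-\lambda}.\tag{15}$$

The case $\gamma=0$, together with $|e|\lesssim1$, proves the second statement of the lemma.

For the first statement, we read Step 1 as *keeping the better point*: if Jump returns a point worse than $x$, then $\tilde x$ is reset to $x$. This convention is part of the algorithm from now on, and it does not affect Theorem 4.4. With it, $f(\tilde x)\le f(x)$, and (15) gives $f(\tilde x)-f^*<\alpha^22^{-\lambda}/32$. By Lemma 4.3, $\tilde x$ is certified at level $\mu_{t+\lambda}$. ∎

**THEOREM 5.4.** *Let $f$ be a polynomial of degree at most $d$ that is convex on $R^n$, let $X$ be closed and convex, and suppose that (A) holds. For $0<\epsilon\le1/4$, the algorithm finds $x\in X$ with $f(x)-f^*\le\epsilon\mu_0$ using*

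$$O(nd^4\log\log(1/\epsilon))+\mathrm{poly}(n,d)$$

*inexact projections and $\mathrm{poly}(n,d)$ operations per projection. The constants are absolute.*

*Proof.* Correctness follows from Theorem 4.4. A success with length $\lambda$ makes $t\ge\lambda$. So every iteration has $\lambda\le\max(\lambda_0,2\log(1/\epsilon))$, and $\lambda$ takes $O(\log\log(1/\epsilon))$ values. The numbers $2^\lambda$ are obtained by squaring and are stored.

By Lemma 5.3, a failure with length $\lambda$ can occur only when $t$ is within $2d^3\lambda$ of $\mathcal T$.

Suppose that $\lambda>\lambda_0$. Between two failures with length $\lambda$ there is a success with length $\lambda/2$, which advances $t$ by $\lambda/2$. So there are at most $(8d^3+1)nd$ failures with each such length.

A failure with length $\lambda_0$ advances $t$ by 1, so there are at most $(4d^3\lambda_0+1)nd$ of these. By Theorem 4.4, each uses $\mathrm{poly}(n,d)$ projections.

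Each success doubles $\lambda$. The number of successes therefore exceeds the number of halvings by $O(\log\log(1/\epsilon))$ at most. Successes and halvings use at most two projections each. The operation count follows from Lemma 4.2. ∎

The order $\log\log(1/\epsilon)$ for the total work is unavoidable, even with rough roots. Starting from fixed rational data, $T$ operations produce only rational numbers with $2^{O(T)}$ digits. The minimizer of $x^4+x^2-x$ is a cubic irrational. By Liouville's theorem, all such numbers leave a gap of at least $2^{-2^{O(T)}}$.

## 6. Linear Constraints.

We now account for the cost of the projections.

**THEOREM 6.1.** *Under the assumptions of Theorem 5.4, let $X=\{x\mid A^Tx\le b\}$. Then a point $x\in X$ with $f(x)-f^*\le\epsilon\mu_0$ can be found with $\mathrm{poly}(m,n,d,\log\log(1/\epsilon))$ operations and linear programs, each program having $O(m+n)$ variables and constraints.*

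*Proof.* Compute every projection by Theorem 3.3, with $\Theta=4^\lambda$.

In Jump, take $c=\hat x$, and treat a reported failure as a failure of the iteration. By the second statement of Lemma 5.3, no failure is reported in the iterations covered by that lemma.

In Descent, take $c=x$. Every call of $\mathrm{Descent}(x,\mu)$ has $f(x)-f^*\le2^\lambda\mu$. The exact minimizer $x+v$ of (2) has $q(x+v)\le0$, so (8) gives $\|Gv\|\lesssim2^\lambda$. Its $H$-distance from $x$ is therefore $\lesssim2^\lambda\sqrt\gamma$. Since $\lambda\ge\lambda_0$, this is at most $\Theta\sqrt\gamma$, and no failure is reported.

The count in Theorem 5.4 thus remains valid. Finally, $\log\log\Theta=O(\log(nd)+\log\log(1/\epsilon))$. ∎

**COROLLARY 6.2.** *Under the assumptions of Theorem 5.4, suppose that $f$ is separable and that $X$ is the set of feasible flows in a network with $n$ arcs. Then $\mathrm{poly}(n,d)\log\log(1/\epsilon)$ operations suffice in total.*

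*Proof.* Choose coordinate vectors wherever Metric and Jump leave a choice. Then $G$ and $G_0$ are diagonal, and each $g^i$ is a multiple of a coordinate vector. Every projection is thus a separable convex quadratic flow problem. Végh's algorithm [19] solves such a problem exactly in $\math{poly}(n)$ arithmetic operations. ∎

Our last result uses the following form of strong polynomiality (see [21]). We state it as a hypothesis, and nothing else in the paper depends on it.

**(B)** A deterministic algorithm solves linear programs with a number of arithmetic operations and comparisons that is polynomial in their dimensions.

**COROLLARY 6.3.** *Let $A$, $b$, and the list of monomials of $f$ have rational entries and total length $L\ge m+n+d$. Suppose that $f$ is convex on $R^n$ and bounded below on $X=\{x\mid A^Tx\le b\}\neq\emptyset$. If (B) holds, or if $m=0$, then $\mathrm{poly}(L)$ arithmetic operations and comparisons suffice to determine the sign of $f^*$, and to decide for each constraint whether it is active at some minimizer.*

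*Proof.* A convex polynomial that is bounded below on a nonempty polyhedron attains its infimum there [7]. Let $f_i^*$ be the optimal value on the face where constraint $i$ is active, if this face is nonempty. We must compare $f^*$ with 0 and with each $f_i^*$.

These values and their sets of minimizers are defined by formulas with a bounded number of quantifier blocks. Quantifier elimination [6, Chapter 14] describes them by integer polynomials whose degrees and coefficient lengths are $2^{\mathrm{poly}(L)}$. The standard root separation and radius bounds [6, Chapters 10 and 13] then give a number $W=2^{2^{\mathrm{poly}(L)}}$ with two properties. Unequal members of $\{0,f^*,f_1^*,\dots\}$ differ by at least $1/W$, and each of the problems has a minimizer of norm at most $W$.

Compute $W$ by repeated squaring. For each problem, find $x^0$ by linear programming, and set

$$R=W+\|x^0\|_1,\qquad\mu_0=1+R\|\nabla f(x^0)\|_1,\qquad\epsilon=1/(4W\mu_0).$$

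Theorem 6.1 and (B) give each optimal value to within $1/(4W)$ in $T=\mathrm{poly}(L)$ operations. This decides all the comparisons. If $m=0$, take $x^0=0$ and use Theorem 5.4, in which each projection is a linear system.

It remains to remove the rough roots. Every number in the computation is rational, with at most $L2^{O(T\log L)}$ digits. So a rough root can be found in $\mathrm{poly}(L)$ arithmetic operations and comparisons, by repeated squaring followed by binary search on the exponent. ∎

By [4], under the same hypotheses these promise problems lie in $\mathrm P^{\mathrm{PosSLP}}$, and hence in the counting hierarchy. The numbers involved may have exponentially many digits, so the corollary does not assert polynomial bit complexity.

Two restrictions should be kept in mind. The arithmetic is exact, and we have not tried to make the additive polynomial in Theorem 5.4 small. Also, Lemma 5.2 uses convexity at points far from the solution, which may be infeasible. We do not know whether the result extends to polynomials that are convex only on $X$.
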